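\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\DeclareMathOperator{\tr}{tr}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Rhat}{\hat R}
\newcommand{\RAD}{\hat R_{\mathrm{AD}}}
\newcommand{\PG}{\mathcal{P}_G}
\newcommand{\BM}{\mathcal{B}_M}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\eps}{\varepsilon}
\newcommand{\lo}{\mathrm{lo}}
\newcommand{\hi}{\mathrm{hi}}
\newcommand{\ones}{\mathbf{1}\mathbf{1}^\top}

\title{Approximating the Best Permutation-Symmetric Covariance Shrinkage\\
in Polynomial Time from Linearly Many Samples}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
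\maketitle

\begin{abstract}
Symmetry-aware shrinkage blends the sample covariance with its average under a
permutation group. Current procedures are given the group, choose it from a
short library, or search among cyclic groups. This paper shows that one can
compete with all groups at once in polynomial time. Suppose that
$N\ge M/\gamma$ observations are drawn from a centered $M$-variate Gaussian law
with $\|\Sigma\|\le1$, or from any centered $1$-Lipschitz image of a standard
Gaussian law. For fixed $\gamma$ and $\eps$ and all large $M$, we construct a
polynomial-time estimator whose squared Frobenius loss, with probability at
least $1-\eps$, exceeds that of the best blend by at most $\eps M^2/N$. The best
blend is chosen with knowledge of $\Sigma$, over all shrinkage intensities and
all groups of signed permutations. No symmetry, genericity or separation
condition is placed on $\Sigma$. If also $N\le\gamma M$, the guarantee extends
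to every data-augmentation law on signed permutations, combined with Lipschitz
eigenvalue shrinkage. The estimator does not identify a group. It uses a bounded
number of guessed correspondences, and a logarithm-free norm bound for
submatrices of a Gaussian Kronecker product, to make its error nearly orthogonal
to the effect of every relabeling of the data. The degree of the polynomial is
large, and no practical implementation is claimed.
\end{abstract}

\section{Introduction}
\label{sec:intro}

When the dimension $M$ is comparable to the sample size $N$, the sample
covariance $\Rhat$ is a poor estimate of the population covariance $\Sigma$. For
eigenvalues of order one its squared Frobenius error has order $M^2/N$, which is
then the order of $\|\Sigma\|_F^2$. The linear and nonlinear shrinkage
estimators of \citet{lw2004,lw2020} remove part of this error by adjusting
eigenvalues. A symmetry of $\Sigma$ can remove nearly all of it
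\citep{andersson1975,shah2012}. \citet{thornton2026} combines the two ideas in
the Algebraic Diversity (AD) shrinkage family
\begin{equation}\label{eq:family}
 \RAD(\alpha,G)=(1-\alpha)\Rhat+\alpha\,\PG(\Rhat),\qquad \alpha\in[0,1],
\end{equation}
where $\PG$ averages a matrix over a group $G$ that permutes the variables.

The main obstacle to using \eqref{eq:family} is that the group is rarely known.
\citet{thornton2026} selects it by cross-validation from a library supplied by
the analyst, and describes the loss caused by symmetries missing from the
library as irreducible. The Bayesian method of \citet{graczyk2022}, implemented
by \citet{chojecki2025}, needs no library. Its general-purpose search is a
Markov chain on cyclic subgroups, and comes with no polynomial bound on the time
needed to find a good one. The question left open is whether a tractable
estimator can do as well as an analyst who always supplies the best group.

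The objective of the present work is to answer this question when $N$ is at
least proportional to $M$. Fix $\gamma\ge1$ and $\eps>0$, let $M$ be large and
$N\ge M/\gamma$, and suppose that the data are Gaussian with $\|\Sigma\|\le1$
(a wider class is allowed in Section~\ref{sec:model}).
Theorem~\ref{thm:main} gives an estimator $\hat\Sigma$, computable in polynomial
time, such that with probability at least $1-\eps$,
\begin{equation}\label{eq:headline}
 \|\hat\Sigma-\Sigma\|_F^2\le
 \min_{G}\ \min_{\alpha\in[0,1]}\|\RAD(\alpha,G)-\Sigma\|_F^2+\eps\,\frac{M^2}{N}.
\end{equation}
The minimum is over all groups of signed permutations. It includes linear
Ledoit--Wolf shrinkage and every direct, semidirect or wreath product under
every labeling of the variables. Because it is a minimum of realized losses, it
also covers every data-driven rule for choosing $G$ and $\alpha$.

The result differs from earlier work on unknown symmetry in three respects.
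First, it assumes neither that a symmetry is present nor that one is
identifiable. The discovery results of \citet{soleymani2026} for regression and
of \citet{tahmasebi2026} for dynamical systems concern exact invariance, under
identifiability or separation conditions. The group-matching program of
\citet{thornton2026b} aims to identify a group from its commutation with a
covariance matrix. Here the aim is a bound on the loss for every $\Sigma$.

Second, the running time is polynomial, although the natural subproblems are not
known to be. Computing the symmetry group of a noiseless matrix is as hard as
graph isomorphism, for which \citet{babai2016} gives a quasi-polynomial
algorithm. Finding the permutation that best aligns two matrices with bounded
entries is a dense quadratic assignment problem, for which the additive
approximation scheme of \citet{arora2002} takes time $M^{O(\log M)}$ at fixed
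accuracy. The present estimator solves neither problem.

Third, the signal is arbitrary. The closest polynomial-time result known to us
is that of \citet{dingli2022}, who recover the permutation relating two Gaussian
Wigner matrices with any constant correlation. Their analysis relies on the
randomness of both matrices. Here $\Sigma$ may be as regular as a Hadamard
matrix, and only the sampling noise is random.

Several ingredients are borrowed. Guessing the images of a few sampled indices
is the exhaustive-sampling device used by \citet{arora2002}, and
\citet{dingli2022} also start from a bounded number of such seeds. The spectral
relaxation of a matching problem on a set of candidate pairs appears in
\citet{leordeanu2005}. Updating an estimate until its error passes a family of
tests is the mechanism of weak regularity \citep{frieze1999} and of
multicalibration \citep{hebert2018}. The proof of Lemma~\ref{lem:kron} adapts
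the moment comparisons of \citet{haagerup1999} and \citet{bandeira2016}. The new
point is that these fit together. A bounded number of seeds reduces the
candidate correspondences by a constant factor, and a constant factor already
prevents the spectral relaxation from fitting noise.

Section~\ref{sec:background} sets out the notation, the sampling model and the
procedure. Section~\ref{sec:theory} contains the results, each followed by its
proof. Section~\ref{sec:discussion} discusses their scope, and
Section~\ref{sec:conclusion} concludes.

\section{Background}
\label{sec:background}

\subsection{Notation and group averaging}

Write $[M]=\{1,\dots,M\}$, and let $\BM$ be the group of signed permutation
matrices. An element $P\in\BM$ has entries $P_{v,\pi(v)}=s_v\in\{\pm1\}$ for a
permutation $\pi$, and zeros elsewhere. Put $A^P=PAP^\top$, so that
$(A^P)_{vw}=s_vs_wA_{\pi(v),\pi(w)}$. For a subgroup $G\le\BM$, the Reynolds
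projection
\[
 \PG(A)=\frac1{|G|}\sum_{P\in G}A^P
\]
is the Frobenius-orthogonal projection onto the $G$-invariant matrices. The
space of symmetric invariant matrices has dimension $d_G$. The choice $G=\BM$
gives the Ledoit--Wolf target $(\tr A/M)I$.

The operator, Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$ and
$\|\cdot\|_*$, and $\odot$ is the entrywise product. We also use the
\emph{normalized} entrywise norms and inner product
\[
 |A|_p=\Bigl(\frac1{M^2}\sum_{v,w}|A_{vw}|^p\Bigr)^{1/p},\qquad
 \langle A,B\rangle=\frac1{M^2}\sum_{v,w}A_{vw}B_{vw}.
\]
Thus $\|A\|_F=M|A|_2$ and $|A|_2\le|A|_4$. The letters $C$ and $c$ denote
positive absolute constants that may change from line to line. Running times
count operations on real numbers, with sines, cosines and spectral
decompositions available at polynomial cost.

\subsection{The sampling model}
\label{sec:model}

The observations $x_1,\dots,x_N$ are independent copies of a vector
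$x\in\R^M$ satisfying
\begin{equation}\label{eq:model}
 x=\varphi(g),\qquad g\text{ standard Gaussian},\qquad
 \varphi\text{ is $1$-Lipschitz},\qquad \E x=0.
\end{equation}
The map $\varphi$ is unknown. Put $\Sigma=\E xx^\top$ and
$\Rhat=N^{-1}\sum_nx_nx_n^\top$. Taking $\varphi(g)=\Sigma^{1/2}g$ gives every
centered Gaussian law with $\|\Sigma\|\le1$, including singular ones. Any other
known bound on the Lipschitz constant is handled by rescaling.

Let $\Gamma$ be an $M\times M$ matrix of independent standard Gaussian entries.
A random matrix $\Xi$ is called \emph{$\sigma$-dominated} if
$\E\nu(\Xi)\le\sigma\,\E\nu(\Gamma)$ for every seminorm $\nu$ on
$\R^{M\times M}$.

\subsection{The calibration procedure}
\label{sec:procedure}

The procedure estimates a symmetric matrix $\Theta$ from noisy copies of it. In
Section~\ref{sec:perf}, $\Theta$ will be the rescaled error of a training-sample
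covariance, and the copies will come from held-out batches.

A \emph{template} is a pair $(W,Y)$ of symmetric matrices with
$\max_{v,w}|W_{vw}|\le1$ and $|Y|_2\le1$. The inputs are an accuracy
$\eta\in(0,1)$, a noise level $\sigma\ge1$, a list $\mathcal T$ of at most $M^6$
templates, and symmetric observations $O_1,O_1',\dots,O_J,O_J'$. With $C_0$ a
sufficiently large absolute constant, the parameters are
\begin{equation}\label{eq:params}
 \delta=\eta/10,\qquad J=\lceil\delta^{-2}\rceil,\qquad
 q=\lceil C_0\sigma\eta^{-4}\rceil,\qquad K=q^8,\qquad r=\lceil M/q^4\rceil.
\end{equation}
Split each $Y$ spectrally as $Y_\lo+Y_\hi$, where $Y_\lo$ keeps the eigenvalues
of modulus at most $q\sqrt M$. Both parts have $|\cdot|_2$-norm at most one, and
\begin{equation}\label{eq:split}
 \|Y_\lo\|\le q\sqrt M,\qquad
 \|Y_\hi\|_*\le\frac{\|Y\|_F^2}{q\sqrt M}\le\frac{M^{3/2}}q .
\end{equation}
Start from $\Theta_1=0$. Round $t$ uses the list
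$\mathcal T_t=\mathcal T\cup\{(\ones,\Theta_t)\}$ and has two tiers.

\paragraph{Tier 1: shortlists.}
A \emph{seed list} is a sequence of $K$ triples
$(a_l,a_l',c_l)\in[M]^2\times\{0,\pm1\}$. Given matrices $A$ and $Y$, it
defines the scores
\begin{equation}\label{eq:score}
 Z_{vv'}=\frac1K\sum_{l=1}^Kc_l\,A_{va_l}Y_{v'a_l'} .
\end{equation}
Its \emph{shortlist} $\cS\subset[M]^2$ contains, for each $v'$, the $r$ pairs
$(v,v')$ with the largest $|Z_{vv'}|$, with ties broken by index. For each
$(W,Y)\in\mathcal T_t$, compute the shortlists of all seed lists for the
matrices $(O_t-\Theta_t)\odot W$ and $Y_\lo$.

\paragraph{Tier 2: projection.}
Let $(A\otimes Y)[\cS,\cS']$ be the matrix with rows $(v,v')\in\cS$, columns
$(w,w')\in\cS'$ and entries $A_{vw}Y_{v'w'}$. Define the seminorm
\begin{equation}\label{eq:nu}
 \nu_t(A)=\max\left\{\frac{\|A\odot W\|}{q\sqrt M},\ \
 \frac1M\bigl\|\bigl((A\odot W)\otimes Y_\lo\bigr)[\cS,\cS']\bigr\|\right\},
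\end{equation}
where the maximum also runs over all $(W,Y)\in\mathcal T_t$ and all pairs
$\cS,\cS'$ of shortlists for that template. Consider the convex set
\[
 \mathcal K_t=\{T=T^\top:\ |T|_4\le1,\ \ \nu_t(O_t'-T)\le\delta\}.
\]
Compute a point $\Theta_{t+1}\in\mathcal K_t$ within $|\cdot|_2$-distance
$\delta^2/20$ of the Euclidean projection of $\Theta_t$ onto $\mathcal K_t$.

\paragraph{Output.}
At the first $t$ with $|\Theta_{t+1}-\Theta_t|_2\le\delta$, return
$\hat\Theta=\Theta_t$. If a projection step fails, or $J$ rounds pass without
stopping, return the current iterate. In every case $|\hat\Theta|_4\le1$.

\paragraph{Computational cost.}
There are $(3M^2)^K$ seed lists, so for $M\ge3$ the maximum in \eqref{eq:nu}
has at most $M^{7K}$ terms. Each is the norm of a matrix with at most $M^2$ rows
and columns, so leading singular vectors give a separation oracle for
$\mathcal K_t$. On the event used in the analysis, $\mathcal K_t$ contains a
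ball of radius $\delta M^{-C}$. The ellipsoid method \citep{gls1988} then
performs Tier~2 with polynomially many oracle calls, and we declare failure if
this budget is exceeded. The total cost is $M^{O(K)}$, where $K$ does not depend
on $M$.

\section{Theory}
\label{sec:theory}

We first bound the noise in the seminorms $\nu_t$ and show that the shortlists
retain the correspondences that matter. These results give a guarantee for the
calibration procedure, from which the oracle inequality follows.

\subsection{Setup}

The following standard facts are used.
\begin{itemize}
\item[(F1)] If a centered Gaussian vector $z$ has covariance at most $a^2I$,
then $\E\Phi(z)\le\E\Phi(ag)$ for convex $\Phi$ and standard Gaussian $g$. This
follows by adding an independent Gaussian vector and applying Jensen's
inequality.
\item[(F2)] If $F$ is a locally Lipschitz, integrable map between
finite-dimensional spaces, $\Phi$ is convex, and $g,g'$ are independent standard
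Gaussian vectors, then
$\E\Phi(F(g)-\E F(g))\le\E\Phi(\tfrac\pi2\,DF(g)g')$
\citep[Theorem~2.2]{pisier1986}.
\item[(F3)] The operator norm of an $a\times b$ standard Gaussian matrix has
mean at most $\sqrt a+\sqrt b$, and $L^{2p}$ norm at most
$\sqrt a+\sqrt b+C\sqrt p$ \citep[Section~7.3]{vershynin2018}.
\item[(F4)] Independent centered random variables satisfy
$\E|\sum_l\xi_l|^{4/3}\le2\sum_l\E|\xi_l|^{4/3}$ \citep{vonbahr1965}.
Consequently the mean of $K$ independent copies of any $\xi$ differs from
$\E\xi$ by at most $4K^{-1/4}\|\xi\|_{L^{4/3}}$ in $L^1$.
\end{itemize}
Under \eqref{eq:model}, (F2) gives $\E x_v^8\le C$ for each coordinate, and the
Gaussian Poincar\'e inequality gives $\|\Sigma\|\le1$.

\begin{lemma}[Domination of the sampling noise]\label{lem:dom}
Let $S$ be the sample covariance of $n$ observations from \eqref{eq:model}. Then
$S-\Sigma$ is $\sigma$-dominated with $\sigma=5(\sqrt M+\sqrt n)/n$.
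\end{lemma}

\begin{proof}
The $M\times n$ data matrix $X$ is a centered function of a standard Gaussian
vector, $1$-Lipschitz in the Frobenius norm. By (F1)--(F3),
$\E\|X\|\le\frac\pi2(\sqrt M+\sqrt n)$. The derivative of $S=XX^\top/n$ with
respect to the Gaussian vector has norm at most $2\|X\|/n$. Apply (F2), and then
(F1) conditionally on $X$. For any seminorm $\nu$ this gives
$\E\nu(S-\Sigma)\le(\pi/n)\,\E\|X\|\,\E\nu(\Gamma)$. Finally, $\pi^2/2<5$.
\end{proof}

\subsection{Structural results}

The norm of $\Gamma\otimes Y$ is about $2\sqrt M\|Y\|$. The next lemma shows
that restriction to shortlists replaces $M$ by $r$, whatever the shortlists and
$Y$ may be.

\begin{lemma}[Submatrices of a Gaussian Kronecker product]\label{lem:kron}
Suppose that in each of $\cS,\cS'\subset[M]^2$, every value of the second
coordinate occurs at most $r$ times. Let $\|Y\|\le1$, let
$\cA=(\Gamma\otimes Y)[\cS,\cS']$, and let $\Gamma_r$ be an $r\times r$ standard
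Gaussian matrix. Then for every integer $p\ge1$,
\begin{equation}\label{eq:moments}
 \E\tr(\cA\cA^\top)^p\le M\,\E\tr(\Gamma_r\Gamma_r^\top)^p .
\end{equation}
In particular, $(\E\|\cA\|^{2p})^{1/2p}\le C\sqrt r$ if $\log M\le p\le r\le M$.
\end{lemma}

\begin{proof}
Let $\Pi_v$ be the coordinate projection of $\R^M$ onto
$\{v':(v,v')\in\cS\}$, and define $\Pi_w'$ from $\cS'$ in the same way. The
hypothesis says that
\[
 \sum_v\Pi_v\preceq rI,\qquad\sum_w\Pi'_w\preceq rI .
\]
After padding with zeros, $\cA$ is the block matrix with blocks
$\Gamma_{vw}\Pi_vY\Pi_w'$. With $v_{p+1}=v_1$,
\[
 \tr(\cA\cA^\top)^p=\sum_{v_1,w_1,\dots,v_p,w_p}
 \Bigl(\prod_{i=1}^p\Gamma_{v_iw_i}\Gamma_{v_{i+1}w_i}\Bigr)
 \tr\prod_{i=1}^p\bigl(\Pi_{v_i}Y\Pi'_{w_i}Y^\top\bigr).
\]
Wick's formula expresses the expectation as a sum over pairings $\tau$ of the
$2p$ Gaussian factors. A pairing forces equalities among the $v_i$ and among the
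$w_i$. It thereby divides the $2p$ index positions into $k(\tau)$ classes, each
consisting only of $v$-positions or only of $w$-positions. Its contribution is
$\tr Q_\tau$, where $Q_\tau$ is the sum of the ordered products
$\prod_i(\Pi_{v_i}Y\Pi'_{w_i}Y^\top)$ over all assignments of one value in $[M]$
to each class. Different classes may receive the same value.

We claim that $\|Q_\tau\|\le r^{k(\tau)}$. For a class with one position, carry
out the sum directly, which leaves a factor of norm at most $r$. Give each
larger class its own auxiliary tensor factor $\R^{M+1}$, with basis
$e_0,\dots,e_M$. Replace the projections at its first position, at each
intermediate position, and at its last position by, respectively,
\[
 \sum_v\Pi_v\otimes e_0e_v^\top,\qquad
 \sum_v\Pi_v\otimes e_ve_v^\top,\qquad
 \sum_v\Pi_v\otimes e_ve_0^\top,
\]
using $\Pi'$ for a class of $w$-positions. These operators act as the identity
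on the other auxiliary factors, and $Y$ and $Y^\top$ act as the identity on all
of them. The first and third operators have norm
$\|\sum_v\Pi_v\|^{1/2}\le\sqrt r$. The second is block diagonal and has norm at
most one.

In the resulting product, the matrix units force the indices within each class
to agree. The product therefore equals $Q_\tau$ tensored with copies of
$e_0e_0^\top$. Each class contributes at most $r$ to the product of the norms,
which proves the claim.

The left side of \eqref{eq:moments} is thus at most $M\sum_\tau r^{k(\tau)}$.
The same Wick expansion gives
$\E\tr(\Gamma_r\Gamma_r^\top)^p=\sum_\tau r^{k(\tau)}$. The last assertion
follows from (F3) and $(Mr)^{1/2p}\le e$.
\end{proof}

\begin{lemma}[Shortlists retain the correlated rows]\label{lem:capture}
Let $K\le M$ and $r$ be as in \eqref{eq:params}. Let $A$ and $Y$ be symmetric,
with $|Y|_2\le1$ and $\|Y\|\le q\sqrt M$. For every $P\in\BM$ and $U\subset[M]$
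there is a shortlist $\cS$ for $A$ and $Y$ such that the set
$V=\{v:(v,\pi(v))\in\cS\}$ satisfies
\[
 \frac1{M^2}\sum_{v\notin V}\Bigl|\sum_{w\in U}A_{vw}(Y^P)_{vw}\Bigr|
 \le\frac{6|A|_4}q .
\]
\end{lemma}

\begin{proof}
Draw $a_1,\dots,a_K$ independently and uniformly from $[M]$, and put
$a_l'=\pi(a_l)$ and $c_l=s_{a_l}1\{a_l\in U\}$. Then $s_vZ_{v,\pi(v)}$ is the
mean of $K$ independent copies of $1\{a\in U\}A_{va}(Y^P)_{va}$, whose
expectation is
\[
 m_v=\frac1M\sum_{w\in U}A_{vw}(Y^P)_{vw}.
\]
By (F4) and the inequalities of Jensen and H\"older,
\begin{equation}\label{eq:true}
 \E\,\frac1M\sum_v|s_vZ_{v,\pi(v)}-m_v|
 \le4K^{-1/4}|A\odot Y^P|_{4/3}\le\frac{4|A|_4}{q^2}.
\end{equation}

Next we bound a typical score. Let $I_U$ be the coordinate projection onto $U$.
Then $\E Z=M^{-1}AI_UPY$, so $|\E Z|_2^2\le q^2|A|_2^2/M$. Every column of $Y$
has squared length at most $q^2M$, so the average variance of the entries of $Z$
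is at most
\[
 \frac1{KM}\sum_a\Bigl(\frac1M\sum_vA_{va}^2\Bigr)
 \Bigl(\frac1M\sum_{v'}Y_{v',\pi(a)}^2\Bigr)\le\frac{q^2|A|_2^2}K .
\]
Hence $\E|Z|_2\le\sqrt2\,|A|_2/q^3$. If $v\notin V$, then $r$ other entries in
column $\pi(v)$ of $Z$ are at least as large in modulus as $Z_{v,\pi(v)}$. Thus
$Z_{v,\pi(v)}^2\le r^{-1}\sum_uZ_{u,\pi(v)}^2$, and Cauchy--Schwarz gives
\begin{equation}\label{eq:false}
 \E\,\frac1M\sum_{v\notin V}|Z_{v,\pi(v)}|\le\sqrt{M/r}\;\E|Z|_2
 \le\frac{\sqrt2\,|A|_4}q .
\end{equation}
Adding \eqref{eq:true} and \eqref{eq:false} bounds the expectation of
$M^{-1}\sum_{v\notin V}|m_v|$ by $6|A|_4/q$. Some seed list does at least as
well as this expectation.
\end{proof}

\subsection{Calibration against all permutations}

\begin{theorem}[Calibration guarantee]\label{thm:cal}
Let $\Theta$ be symmetric with $|\Theta|_4\le1/2$. Suppose that
$O_t=\Theta+\Xi_t$ and $O_t'=\Theta+\Xi_t'$, where the $2J$ noise matrices are
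symmetric, independent and $\sigma$-dominated. Suppose that $M\ge3$ and
$M\ge2q^{12}\log M$. With probability at least $1-\eta$, the error
$D=\Theta-\hat\Theta$ of the procedure of Section~\ref{sec:procedure} satisfies
\begin{equation}\label{eq:cal}
 |\langle D,\hat\Theta\rangle|\le\eta,\qquad
 |\langle D,W\odot Y^P\rangle|\le\eta
 \quad\text{for all }(W,Y)\in\mathcal T\text{ and }P\in\BM .
\end{equation}
\end{theorem}

\begin{proof}
\emph{The noise event.} Put $p=\lceil K\log M\rceil$, so that
$\log M\le p\le r$. By (F1), replacing $\Gamma$ by $\Gamma\odot W$ does not
increase the $2p$-th moment of a seminorm. By (F3), Lemma~\ref{lem:kron} and
\eqref{eq:split}, each term of $\nu_t(\Gamma)$ therefore has $L^{2p}$ norm at
most
\[
 C\max\{1/q,\ q\sqrt{r/M}\}\le C/q .
\]
There are at most $M^{7K}$ terms, and $M^{7K/2p}\le e^4$. Hence
$\E_\Gamma\,\nu_t(\Gamma)\le C/q$.

The analysis also uses the seminorm
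\[
 \mu_t(A)=\max\ \frac1{M^2}\Bigl|\sum_{v\in V,\,w\in V'}
 A_{vw}W_{vw}(Y_\lo^P)_{vw}\Bigr|,
\]
with the maximum over $(W,Y)\in\mathcal T_t$, $P\in\BM$ and $V,V'\subset[M]$.
It is never computed. The variable $\mu_t(\Gamma)$ is the largest modulus among
$e^{O(M\log M)}$ centered Gaussian variables of standard deviation at most
$1/M$. Thus $\E_\Gamma\,\mu_t(\Gamma)\le C\sqrt{(\log M)/M}\le C/q$. Also
$\E|\Gamma|_4\le2$.

The seminorm $\mu_t$ is determined before $O_t$ is read, and $\nu_t$ is
determined before $O_t'$ is read. Condition on the earlier observations, and use
domination and Markov's inequality with the factor $3J/\eta$. By
\eqref{eq:params}, $3J\sigma/\eta\le C\delta q/C_0$. For large $C_0$ it follows
that, with probability at least $1-\eta$, in every round that is executed,
\begin{equation}\label{eq:good}
 \nu_t(\Xi_t')\le\delta/2,\qquad \mu_t(\Xi_t)\le\delta,\qquad
 |\Xi_t|_4\le\delta q/12 .
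\end{equation}
The rest of the proof is deterministic on this event.

\emph{Termination.} The matrix $\Theta$ satisfies both constraints of
$\mathcal K_t$ with a factor two to spare. Both $\nu_t$ and $|\cdot|_4$ are at
most $M^C|\cdot|_2$, so $\mathcal K_t$ contains the ball required by the
ellipsoid method. Let $T$ be the exact projection of $\Theta_t$. Since
$\Theta\in\mathcal K_t$,
\[
 |\Theta-T|_2^2\le|\Theta-\Theta_t|_2^2-|T-\Theta_t|_2^2 .
\]
If round $t$ does not stop, then $|T-\Theta_t|_2\ge0.95\,\delta$. Using
$|\Theta-T|_2\le3/2$ and $|T-\Theta_{t+1}|_2\le\delta^2/20$, we obtain
\[
 |\Theta-\Theta_{t+1}|_2^2\le|\Theta-\Theta_t|_2^2-\delta^2/2 .
\]
Initially $|\Theta-\Theta_1|_2^2\le1/4$, so the stopping rule is met in some
round $t\le J$. In that round put $D=\Theta-\Theta_t$ and
$D'=\Theta-\Theta_{t+1}=(O_t'-\Theta_{t+1})-\Xi_t'$. Then
\begin{equation}\label{eq:stop}
 |D-D'|_2\le\delta,\qquad\nu_t(D')\le2\delta .
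\end{equation}

\emph{Large eigenvalues of the template.} Fix $(W,Y)\in\mathcal T_t$ and
$P\in\BM$. By \eqref{eq:split}, \eqref{eq:nu} and \eqref{eq:stop},
\begin{equation}\label{eq:hi}
 |\langle D,W\odot Y_\hi^P\rangle|
 \le\delta+M^{-2}\|D'\odot W\|\,\|Y_\hi\|_*\le3\delta .
\end{equation}

\emph{Small eigenvalues of the template.} Write
\[
 A(V,V')=M^{-2}\sum_{v\in V,\,w\in V'}A_{vw}W_{vw}(Y_\lo^P)_{vw}.
\]
For symmetric $A$ this is symmetric in $V$ and $V'$. The matrix
$F=O_t-\Theta_t=D+\Xi_t$ has $|F|_4\le3/2+\delta q/12\le\delta q/6$.

Apply Lemma~\ref{lem:capture} to $F\odot W$ and $Y_\lo$ with $U=[M]$. This gives
a Tier~1 shortlist $\cS$ whose set $V$ satisfies $|F(V^c,[M])|\le\delta$. Apply
it again with $U=V$. This gives a Tier~1 shortlist $\cS'$ whose set $V'$
satisfies $|F(V,V'^c)|\le\delta$. Since $\mu_t(\Xi_t)\le\delta$,
\begin{equation}\label{eq:outside}
 |D(V^c,[M])|\le2\delta,\qquad|D(V,V'^c)|\le2\delta .
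\end{equation}

On the remaining block $V\times V'$, the permutation is supported on the
shortlists. Let $u\in\R^{\cS}$ have entry $s_v$ at $(v,\pi(v))$ for $v\in V$,
and zeros elsewhere. Define $u'\in\R^{\cS'}$ from $V'$ in the same way. Both
vectors have length at most $\sqrt M$, and
\[
 M^2D'(V,V')=u^\top\bigl((D'\odot W)\otimes Y_\lo\bigr)[\cS,\cS']\,u'.
\]
Hence $|D'(V,V')|\le\nu_t(D')\le2\delta$, and $|D(V,V')|\le3\delta$ by
\eqref{eq:stop}.

The three blocks partition $[M]^2$, so
$|\langle D,W\odot Y_\lo^P\rangle|\le7\delta$. Adding \eqref{eq:hi} gives the
bound $10\delta=\eta$ for every template in $\mathcal T_t$. The template
$(\ones,\Theta_t)$ with $P=I$ gives the first inequality in \eqref{eq:cal}.
\end{proof}

When $N$ is much larger than $M$, a sample covariance $S$ can be far larger than
its error, and using $S$ itself as a template is too crude. What is needed is
orthogonality to each difference $S^P-S$ relative to the size of that
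difference. Periodic functions of the entries provide it.

\begin{lemma}[Templates for differences]\label{lem:sine}
Let $S$ be symmetric, $\eta\in(0,1)$ and $M\ge32$. One can construct in
polynomial time at most $M^5$ templates with the following property. If
$|D|_4\le3/2$ and $|\langle D,W\odot Y^P\rangle|\le\eta$ for all these templates
and all $P\in\BM$, then
\[
 |\langle D,S^P-S\rangle|\le7\eta^{1/3}\,|S^P-S|_2\qquad\text{for all }P\in\BM .
\]
\end{lemma}

\begin{proof}
Let $\lambda$ range over the nonzero numbers $2^{-j}|S_{vw}\pm S_{v'w'}|$, with
integer $0\le j\le\log_2M$. For each put $\omega=\eta^{2/3}/\lambda$, and take
the templates $(\cos\omega S,\sin\omega S)$ and $(\sin\omega S,\cos\omega S)$,
with the functions applied entrywise. Their number is at most
$4M^4(1+\log_2M)\le M^5$.

Let $\Delta=S^P-S\ne0$. The largest modulus of an entry of $\Delta$ has the form
$|S_{vw}\pm S_{v'w'}|$ and lies between $|\Delta|_2$ and $M|\Delta|_2$. Some
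$\lambda$ therefore satisfies $|\Delta|_2\le\lambda\le2|\Delta|_2$. Let $P_0$ be
$P$ with its signs removed. Since sine is odd and cosine is even,
\[
 \sin\omega\Delta=\cos\omega S\odot(\sin\omega S)^P
 -\sin\omega S\odot(\cos\omega S)^{P_0},
\]
and so $|\langle D,\sin\omega\Delta\rangle|\le2\eta$. The inequality
$|y-\sin y|\le|y|^{3/2}$ and H\"older's inequality give
\[
 |\langle D,\omega\Delta-\sin\omega\Delta\rangle|
 \le|D|_4\,|\omega\Delta|_2^{3/2}\le\tfrac32\eta .
\]
Thus $|\langle D,\Delta\rangle|\le\frac72\eta/\omega
=\frac72\eta^{1/3}\lambda\le7\eta^{1/3}|\Delta|_2$.
\end{proof}

\subsection{Performance guarantees}
\label{sec:perf}

For $L\ge1$, let $\mathcal H_L(\Rhat)$ be the convex hull of the matrices
$Pf(\Rhat)P^\top$. Here $P\in\BM$, and $f$ is any $L$-Lipschitz function with
$|f(0)|\le L$, applied to the eigenvalues. This class contains the augmented
sample covariance $\E_P[P\Rhat P^\top]$ for every probability law on $\BM$. It
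also contains every blend $(1-\alpha)f(\Rhat)+\alpha\PG(\Rhat)$, which is the
form of the composition with nonlinear shrinkage studied by
\citet{thornton2026}.

\begin{theorem}[Oracle inequality over all permutation groups]\label{thm:main}
There is an absolute constant $C_1$ with the following property. Let
$\gamma\ge1$, $\eps\in(0,1)$ and $\kappa=(2\gamma/\eps)^{C_1}$, and suppose that
$M\ge\kappa$ and $N\ge M/\gamma$. There is a positive semidefinite estimator
$\hat\Sigma$, computable in time $O(NM^2)+M^\kappa$, such that under every law
of the form \eqref{eq:model} the following hold together with probability at
least $1-\eps$.
\begin{itemize}
\item[(i)] For every subgroup $G\le\BM$ and every $\alpha\in[0,1]$,
\[
 \|\hat\Sigma-\Sigma\|_F^2\le\|\RAD(\alpha,G)-\Sigma\|_F^2+\eps M^2/N .
\]
\item[(ii)] If also $N\le\gamma M$, then for every $L\ge1$ and every
$H\in\mathcal H_L(\Rhat)$,
\[
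 \|\hat\Sigma-\Sigma\|_F^2\le\|H-\Sigma\|_F^2+L\eps M^2/N .
\]
\end{itemize}
\end{theorem}

\begin{proof}
\emph{The estimator.} Put $b=C\eps^{-1/4}$ with $C$ large, and $h=b/\sqrt N$.
Then put $\eta=c(\eps/\gamma)^5$ and $\rho=c\,\eps\eta^2$ with $c$ small, and let
$J$ be as in \eqref{eq:params}. Hold out $2J$ batches of
$n=\lfloor\rho N/(2J)\rfloor$ observations each. For large $C_1$ we have
$n\ge\rho N/(4J)$. Let $S$ be the sample covariance of the remaining
observations, of which there are at least $N/2$.

The list $\mathcal T$ consists of the templates of Lemma~\ref{lem:sine} for $S$,
together with $(\ones,\sqrt M\,E_j)$ for $j\in[M]$. Here $E_j$ projects onto the
first $j$ vectors of an eigenbasis of $S$, ordered by decreasing eigenvalue. A
held-out batch with sample covariance $S'$ supplies the observation
\[
 \frac{S'-S}h=\Theta+\frac{S'-\Sigma}h,\qquad \Theta=\frac{\Sigma-S}h .
\]
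By Lemma~\ref{lem:dom}, its noise is $\sigma$-dominated with
$\sigma=40\sqrt\gamma\,J/\rho$. Run the calibration procedure with these inputs,
and put $\tilde\Sigma=S+h\hat\Theta$. Let $\hat\Sigma$ be the nearest positive
semidefinite matrix to $\tilde\Sigma$. This last step cannot increase the loss,
so it suffices to treat $\tilde\Sigma$.

Both $q$ and $K$ are bounded by a fixed power of $2\gamma/\eps$. For large $C_1$
this gives the stated running time and the condition $M\ge2q^{12}\log M$.

\emph{The good event.} The bound $\E x_v^8\le C$ gives
$\E|S-\Sigma|_4^4\le C/N^2$. Let $N_1\le\rho N$ be the number of held-out
observations and $S_1$ their sample covariance. Then
$\Rhat-S=(N_1/N)(S_1-S)$, so $\E|\Rhat-S|_2^2\le C\rho/N$.
Lemma~\ref{lem:dom} and (F3) give $\E\|S\|\le C\gamma$. By Markov's inequality,
with probability at least $1-3\eps/4$,
\begin{equation}\label{eq:train}
 |\Theta|_4\le\tfrac12,\qquad|\Rhat-S|_2\le\eta h,\qquad\|S\|\le C\gamma/\eps .
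\end{equation}
Apply Theorem~\ref{thm:cal} conditionally on $S$ whenever $|\Theta|_4\le1/2$.
Since $\eta\le\eps/4$, \eqref{eq:train} and \eqref{eq:cal} hold together with
probability at least $1-\eps$. On this event $D=(\Sigma-\tilde\Sigma)/h$ has
$|D|_4\le3/2$.

\emph{Proof of (i).} Fix $G$ and $\alpha$, and put
\[
 T_0=\frac{\alpha(\PG(S)-S)}h,\qquad T=\frac{\RAD(\alpha,G)-S}h .
\]
The map $(1-\alpha)\,\mathrm{id}+\alpha\PG$ is a contraction, so
$|T-T_0|_2\le\eta$. Because $\PG$ is an orthogonal projection,
\[
 \frac1{|G|}\sum_{P\in G}|S^P-S|_2^2=2|S|_2^2-2\langle S,\PG(S)\rangle
 =2|\PG(S)-S|_2^2 .
\]
Averaging the conclusion of Lemma~\ref{lem:sine} over $G$ gives
$|\langle D,T_0\rangle|\le10\eta^{1/3}|T_0|_2$. Let $y=|T-\hat\Theta|_2$, so
that $|T_0|_2\le y+2$. Then
\begin{align*}
 |\Theta-T|_2^2&=|D|_2^2+y^2+2\langle D,\hat\Theta\rangle-2\langle D,T\rangle\\
 &\ge|D|_2^2+y^2-2\eta-20\eta^{1/3}(y+2)-3\eta\\
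 &\ge|D|_2^2-145\,\eta^{1/3}.
\end{align*}
Multiply by $h^2M^2=b^2M^2/N$. The left side becomes
$\|\RAD(\alpha,G)-\Sigma\|_F^2$, and $145\,b^2\eta^{1/3}\le\eps$ for small $c$.

\emph{Proof of (ii).} Let $f$ be $1$-Lipschitz with $|f(0)|\le1$, and let
$\lambda_1\ge\dots\ge\lambda_M\ge0$ be the eigenvalues of $S$. Then
\[
 f(S)=f(\lambda_M)E_M+\sum_{j<M}\bigl(f(\lambda_j)-f(\lambda_{j+1})\bigr)E_j,
\]
and the moduli of the coefficients sum to at most $1+\|S\|$. Expanding in
eigenbases of $\Rhat$ and $S$ shows that $|f(\Rhat)-f(S)|_2\le|\Rhat-S|_2$.
Also $1/(h\sqrt M)\le\sqrt\gamma$, because $N\le\gamma M$. Hence
\eqref{eq:cal} and \eqref{eq:train} give, for all $P\in\BM$,
\[
 h^{-1}|\langle D,Pf(\Rhat)P^\top\rangle|
 \le(1+\|S\|)\sqrt\gamma\,\eta+\tfrac32\eta\le\eta',
 \qquad\eta'=C\gamma^{3/2}\eta/\eps .
\]
The same expansion gives $h^{-1}|\langle D,S\rangle|\le\eta'$. For
$H\in\mathcal H_L(\Rhat)$, scaling and convexity now yield
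\[
 h^{-2}|\Sigma-H|_2^2\ge|D|_2^2+2\bigl\langle D,\hat\Theta+(S-H)/h\bigr\rangle
 \ge|D|_2^2-6L\eta' .
\]
Multiply by $b^2M^2/N$ and use $6b^2\eta'\le\eps$.
\end{proof}

\subsection{Risk bounds and comparison with Ledoit--Wolf shrinkage}

\begin{corollary}[Risk under an unknown approximate symmetry]\label{cor:risk}
Under the assumptions of Theorem~\ref{thm:main}, with a larger $C_1$, the
estimator can be tuned so that
\[
 \E\|\hat\Sigma-\Sigma\|_F^2\le
 \min_{G\le\BM}\ \min_{\alpha\in[0,1]}\E\|\RAD(\alpha,G)-\Sigma\|_F^2
 +\eps\frac{M^2}N .
\]
For Gaussian data this implies
\begin{equation}\label{eq:risk}
 \E\|\hat\Sigma-\Sigma\|_F^2\le
 \min_{G\le\BM}\Bigl\{\|\Sigma-\PG(\Sigma)\|_F^2+\frac{2d_G}N\Bigr\}
 +\eps\frac{M^2}N .
\end{equation}
\end{corollary}

\begin{proof}
Since $|\hat\Theta|_2\le1$ always, the loss never exceeds
$2M^2(|S-\Sigma|_2^2+h^2)$. By Cauchy--Schwarz and the fourth-moment bound on
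$S-\Sigma$, the exceptional event of Theorem~\ref{thm:main} contributes at most
$C\sqrt\eps\,M^2/N$ to the risk. Replacing $\eps$ by $c\eps^2$ proves the first
claim.

For the second, take $\alpha=1$ and let $B_1,\dots,B_{d_G}$ be a
Frobenius-orthonormal basis of the symmetric invariant matrices. The squared
bias of $\PG(\Rhat)$ is $\|\Sigma-\PG(\Sigma)\|_F^2$. Its variance is
$(2/N)\sum_j\tr(B_j\Sigma B_j\Sigma)\le2d_G/N$.
\end{proof}

Suppose that the data are Gaussian with $\|\Sigma\|\le1$, that $N\ge M/\gamma$,
and that $\Sigma$ is invariant under some unknown group with $d_G=o(M^2)$. Every
transitive permutation group qualifies, since it has $d_G\le M$. By
\eqref{eq:risk}, for large $M$ the normalized risk
$M^{-1}\E\|\hat\Sigma-\Sigma\|_F^2$ can be brought below any fixed positive
number in polynomial time. Eigenvalue shrinkage cannot do this.

\begin{proposition}[Separation from rotation-equivariant estimators]
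Let $M\ge4$ be a power of two and let $N=M/4$, with Gaussian data. Suppose that,
after an unknown permutation of the variables, $\Sigma$ is diagonal in the
Walsh--Hadamard basis, with half of its eigenvalues equal to $1$ and half equal
to $1/2$. Every nonrandomized rotation-equivariant estimator has loss at least
$M/32$ on every sample. For fixed $\eps$ and large $M$, the estimator of
Corollary~\ref{cor:risk} has risk at most $8+4\eps M$.
\end{proposition}

\begin{proof}
An equivariant estimate commutes with every orthogonal map that fixes the
observations. It is therefore a scalar $a$ on a subspace of dimension at least
$3M/4$. This subspace meets each eigenspace of $\Sigma$ in dimension at least
$M/4$. The loss is thus at least
$\frac M4\{(a-1)^2+(a-\frac12)^2\}\ge M/32$. On the other hand, $\Sigma$ is
invariant under a relabeled translation group of $\mathbb F_2^{\log_2M}$, for
which $d_G=M$. Apply \eqref{eq:risk}.
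\end{proof}

\section{Discussion}
\label{sec:discussion}

\paragraph{Why a bounded number of seeds suffices.}
Identifying the image of an index among $M$ candidates takes about $\log M$ bits,
so direct use of seeds leads to quasi-polynomial time. Tier~1 asks for much
less: it keeps a fixed fraction $q^{-4}$ of the candidates.
Lemma~\ref{lem:kron} turns this into a reduction of the noise norm by a factor
of order $q^2$, while the value of the bilinear form at the retained part of the
permutation is unchanged. The absence of a logarithm in that lemma is essential.
The factor $\sqrt{\log M}$ in general matrix concentration inequalities would
force the number of seeds to grow with $M$.

\paragraph{Library-specification bias.}
A procedure that selects from a library cannot use a group that the library
omits. Theorem~\ref{thm:main} shows that this limitation does not extend to all
polynomial-time estimators. Under \eqref{eq:model} and $N\ge M/\gamma$, no
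library of signed permutation groups used in \eqref{eq:family} improves on
$\hat\Sigma$ by more than $\eps M^2/N$, outside an event of probability $\eps$.

\paragraph{Limits of the result.}
The exponent $\kappa$ and the required dimension are far too large for
applications, so a good library keeps its practical value. The additive term
$\eps M^2/N$ exceeds the known-group risk bound $2d_G/N$ when $d_G$ is small,
and that finer rate is not claimed. If $M/N$ or $1/\eps$ grows, the running time
is no longer polynomial; it is quasi-polynomial when both are polylogarithmic in
$M$. The estimator needs an upper bound on the scale of the data and does not
return a group. Its oracle guarantee is in Frobenius loss and does not cover
held-out likelihood. Finally, the benchmark includes neither general orthogonal
representations nor eigenvalue shrinkage applied after the Reynolds projection.

\section{Conclusion}
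\label{sec:conclusion}

For Gaussian data of bounded scale, and for Lipschitz images of such data, the
benefit of the best permutation symmetry can be obtained without finding that
symmetry. When the sample size is at least proportional to the dimension, for
each fixed $\eps$ one polynomial-time estimator comes within $\eps M^2/N$ of the
loss of the best group and shrinkage intensity. It remains open whether the
exponent can be made independent of $\eps$, and whether a comparable guarantee
holds for likelihood loss.

\end{document}
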